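\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\w}{_{\mathcal W}}
\newcommand{\one}{{\bf 1}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A nonlinear vector equation with banded Toeplitz coefficients can have infinitely many solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The solution set of $Ax-\|x\|_1x=b$ in $\ell^1$ is studied, where $A$ is a semi-infinite triangular Toeplitz $M$-matrix with column sums $2\beta$, and $b\ge0$ satisfies $0<\|b\|_1<\beta^2$. Wang, Kim and Meng proved that the finite equation has exactly one solution of norm less than $\beta$. We determine how far the radius can be enlarged if uniqueness is weakened to finiteness. The semi-infinite equation has exactly two solutions of norm less than $2\beta$. For every $\epsilon>0$ it can have infinitely many of norm less than $(2+\epsilon)\beta$, even if $A$ has three nonzero diagonals and $b$ has three nonzero entries. With more diagonals, we construct one banded $A$ and one finitely supported $b$ such that, for all large $n$, the $n$th finite section has at least $n^{2-\epsilon}$ solutions with distinct sign patterns. The exponent $2$ is optimal for the number of sign patterns.
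\end{abstract}

\section{Introduction}
The subject of this paper is the set of real solutions of
\begin{equation}\label{eq:main}
Ax-\|x\|_1x=b,\qquad x\in\ell^1,
\end{equation}
where $A=\alpha I-T(a)^T$. Here $T(a)$ is the semi-infinite upper triangular Toeplitz matrix with symbol $a(z)=\sum_{j\ge0}a_jz^j$, and $\alpha=2-\|a\|\w$ with $\|a\|\w=\sum_j|a_j|$. We call the pair $(a,b)$ \emph{admissible} if
\begin{equation}\label{eq:adm}
a_j\ge0,\qquad \beta:=1-\|a\|\w>0,\qquad b\ge0,\qquad 0<\|b\|_1<\beta^2 .
\end{equation}
The $n$th \emph{finite section} of \eqref{eq:main} is the same equation in $\mathbb R^n$, formed with the leading $n\times n$ block of $A$ and the first $n$ entries of $b$.

Toeplitz matrices with a correction of the form $\one v^T$ occur in random walks with restarts \cite{BMMR}, and square roots of quasi-Toeplitz $M$-matrices are studied in \cite{CKM}. Equation \eqref{eq:main} is satisfied by the vector in the rank-one part of such a square root. Wang, Kim and Meng \cite[Section 2.1]{WKM} take a banded symbol and a finitely supported $b$, and approximate this vector by solving a finite section. Under \eqref{eq:adm} they prove that the finite equation has exactly one solution with $\|x\|_1<\beta$ \cite[Theorem 2.3]{WKM}. Their truncation estimate assumes the same bound on the norm, and their relaxed fixed-point iteration is started in $[0,\beta]$.

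It is natural to ask what remains true in a larger ball. Uniqueness is lost already for a scalar quadratic. But a banded equation is described by finitely many numbers, so one might expect it to have finitely many solutions. One might also expect the number of solutions of its sections to be bounded independently of $n$. Both expectations fail, and they fail immediately beyond the radius $2\beta$. For admissible pairs we prove the following.
\begin{itemize}
\item[(i)] Equation \eqref{eq:main} has exactly two solutions with $\|x\|_1<2\beta$. If $a$ has degree at most one and $b$ is finitely supported, it has finitely many solutions in all (Lemma \ref{lem:finite}).
\item[(ii)] For a nonempty open set of symbols of degree two, there is a vector $b$ with three nonzero entries for which \eqref{eq:main} has infinitely many solutions with $2\beta<\|x\|_1<2\beta+3a_2$ (Theorem \ref{thm:infinite}). The relaxed iteration then has infinitely many disjoint invariant intervals.
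\item[(iii)] For every $\epsilon>0$ there are a polynomial $a$ and a finitely supported $b$, both independent of $n$, such that the $n$th section has at least $n^{2-\epsilon}$ solutions for all large $n$. These solutions have norm less than $(2+\epsilon)\beta$ and distinct sign patterns (Theorem \ref{thm:sections}). No pair gives more than $n^2+O(1)$ sign patterns (Lemma \ref{lem:upper}).
\end{itemize}
The matrix $A-\|x\|_1I$ is invertible at every solution that we construct, so the multiplicity does not come from a kernel.

We know of no earlier lower bound on the number of solutions for fixed coefficients. The closest counting result concerns the Euclidean norm: for a symmetric $n\times n$ matrix $A$, the solutions of $Ax-\|x\|_2x=b$ have at most $2(n+1)$ distinct norms \cite[Proposition 1]{CDL}. Our examples use the fact that weighted sums of $|\sin j\theta|$ have corners at rational multiples of $\pi$. Steinerberger \cite{St} used this to show that $\sum_{j\le n}|\sin j\pi\xi|/j$ has a strict local minimum at each fraction with denominator at most $\sqrt n$. For (iii) we need denominators nearly as large as $n$, and the oscillations must all cross one prescribed line. The category argument for (ii) is in the spirit of Newhouse's construction of infinitely many sinks \cite{Ne}. The symbol in (iii) is built from Robertson's integral formula for typically real functions \cite{Ro}. The proofs below do not depend on these papers.

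The remainder of this section fixes notation. Section 2 treats the semi-infinite equation, Section 3 treats its finite sections, and Section 4 contains concluding remarks.

\subsection{Preliminary Concepts}
Entries are numbered from $0$, and a vector $x$ is identified with the series $x(z)=\sum_jx_jz^j$. Then $\ell^1$ is a Banach algebra, and $A$ acts as multiplication by $\alpha-a(z)$. For $\mu\ne\alpha-a_0$ define
\begin{equation}\label{eq:g}
\sum_{j\ge0}x_j(\mu)z^j=\frac{b(z)}{\alpha-\mu-a(z)},\qquad
g_n(\mu)=\sum_{j<n}|x_j(\mu)|-\mu .
\end{equation}
We allow $n=\infty$, and write $g=g_\infty$, which may take the value $+\infty$. Forward substitution gives the following version of \cite[Lemma 2.2]{WKM}.

\begin{lemma}\label{lem:reduce}
Let $1\le n\le\infty$ and $\mu\neq\alpha-a_0$. The $n$th section has a solution of norm $\mu$ if and only if $g_n(\mu)=0$, and then this solution is $(x_j(\mu))_{j<n}$. Moreover, $(\alpha-a_0-\mu)^{j+1}x_j(\mu)$ is a polynomial in $\mu$ of degree at most $j$.
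\end{lemma}

The \emph{sign pattern} of $x$ is the vector $(\sgn x_j)_j$, with entries in $\{-1,0,1\}$. The distance from $\xi$ to the nearest integer is denoted by $\langle\xi\rangle$. We write $f_1\asymp f_2$ if $f_1/f_2$ lies between two positive constants.

\section{Theoretical analysis of the semi-infinite equation}
We first record two situations with finitely many solutions. We then show that neither the radius in the first nor the degree in the second can be increased.

\subsection{Cases with finitely many solutions}

\begin{lemma}\label{lem:finite}
Let $(a,b)$ be admissible.
\begin{itemize}
\item[{\rm i)}] Equation \eqref{eq:main} has exactly two solutions with $\|x\|_1<2\beta$. Their norms are $\beta\pm\sqrt{\beta^2-\|b\|_1}$, and they are the only nonnegative solutions.
\item[{\rm ii)}] If $a(z)=a_0+a_1z$ and $b$ is finitely supported, then \eqref{eq:main} has finitely many solutions.
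\end{itemize}
\end{lemma}

\begin{proof}
If $\mu<2\beta$, then $\alpha-\mu>\|a\|\w$, so $x(\mu)$ is nonnegative and summable. Setting $z=1$ gives $g(\mu)=\|b\|_1/(2\beta-\mu)-\mu$, which has the two stated zeros. Every solution satisfies $(2\beta-\|x\|_1)x(1)=\|b\|_1$, so a nonnegative solution has norm less than $2\beta$.

For ii), let $m=\deg b$ and $u=\mu-\alpha+a_0$. For $u\ne0$ and $j\ge m$ we have $x_j=x_m(-a_1/u)^{j-m}$. Remove from the real line the points with $|u|\in\{0,a_1\}$ and the isolated zeros of $x_0,\dots,x_m$. On each of the finitely many remaining intervals, $g(\mu)+\mu$ is either $+\infty$ or agrees with a rational function that vanishes at infinity. Hence $g$ has finitely many zeros. For $u=0$ the equation reads $a_1zx(z)=-b(z)$, and has at most one solution.
\end{proof}

\subsection{Related nonsmooth functions}
Let $0<\delta\le1/20$. In the rest of this section, $a$ has nonnegative coefficients and satisfies
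\begin{equation}\label{eq:near}
a_1>0,\qquad 0<a_2\le\delta\beta,\qquad 2a_1+\sum_{j\ge3}2^ja_j\le\delta a_2 .
\end{equation}
Set $\phi=(a-a_0)/a_2$, so that $|\phi(z)-z^2|\le\delta$ for $|z|\le2$. For $u\in J=[1.4,1.6]$ define
\[
\frac1{u+\phi(z)}=\sum_{j\ge0}y_j(u)z^j,\qquad S(u)=\sum_{j\ge1}|y_j(u)| .
\]
Since $|u+\phi(z)|>0.1$ for $|z|\le1.1$, Cauchy's estimate gives
\begin{equation}\label{eq:cauchy}
\|y_j\|_{C^2(J)}\le C\,(1.1)^{-j}
\end{equation}
with an absolute constant $C$. The polynomial $u^{j+1}y_j(u)$ has degree at most $j$ and constant term $(-a_1/a_2)^j\ne0$. Thus $y_j$ has at most $j$ zeros.

\begin{lemma}\label{lem:dense}
The points that are a simple zero of some $y_j$ are dense in $J$.
\end{lemma}

\begin{proof}
By Rouch\'e's theorem, $u+\phi$ has exactly two zeros in $|z|\le2$. They are not real, because $u+z^2>\delta$ for real $z$. So they are simple zeros $\zeta=re^{i\theta}$ and $\bar\zeta$, where $0<\theta<\pi$ and $r^2\le1.6+\delta$, and $r,\theta$ are analytic in $u$.

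The function $\theta$ is not constant. Otherwise $\operatorname{Im}\phi(re^{i\theta})$ would vanish for all $r$ in an interval, and its coefficient of $r$ would give $a_1\sin\theta=0$. Hence every subinterval of $J$ contains a closed interval $J'$ on which $\theta'\ne0$.

Integration over $|z|=2$ gives
$y_j=-2\operatorname{Re}\big(\zeta^{-j-1}/\phi'(\zeta)\big)+O(2^{-j})$,
where the error is measured in $C^1(J)$. Therefore $y_j$ is a positive smooth multiple of
\[
\cos\big(j\theta(u)+\chi(u)\big)+e_j(u),
\]
where $\chi$ is analytic and independent of $j$, and $e_j\to0$ in $C^1(J)$. For large $j$ this function has a zero in $J'$. At that zero the cosine is small, so the derivative has order $j$ and is not zero.
\end{proof}

Let $J_0$ be the set of interior points of $J$ at which no $y_j$ vanishes. Its complement in $J$ is countable. For $v\in J_0$ we freeze the signs at $v$, and put
\[
S_v(u)=\sum_{j\ge1}\sgn(y_j(v))\,y_j(u),\qquad
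\Theta(u,v)=\frac{S(u)-S_v(u)}{(u-v)^2}\ge0\quad(u>v).
\]
By \eqref{eq:cauchy}, the map $v\mapsto S_v$ is continuous from $J_0$ to $C^2(J)$.

\begin{lemma}\label{lem:baire}
For a dense set of points $v\in J_0$,
\begin{equation}\label{eq:osc}
\liminf_{u\downarrow v}\Theta(u,v)=0,\qquad \limsup_{u\downarrow v}\Theta(u,v)=\infty .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal U_m$ consist of the $v\in J_0$ such that $\Theta(u,v)>m$ for some $u\in J\cap(v,v+1/m)$. Define $\mathcal V_m$ in the same way, with the condition $\Theta(u,v)<1/m$. Both sets are open in the Baire space $J_0$, so it suffices to show that they are dense. We use the identity
\[
S(u)-S_v(u)=2\sum_{j:\ y_j(u)y_j(v)<0}|y_j(u)| .
\]

Let $u_0$ be a simple zero of $y_j$ in the interior of $J$. Let $v\uparrow u_0$ in $J_0$, and take $u=2u_0-v$. Then $\Theta(u,v)\ge2|y_j(u)|/(u-v)^2\to\infty$. By Lemma \ref{lem:dense}, $\mathcal U_m$ is dense.

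Let $\omega$ be the measure that places, for each $j$, the mass $\|y_j'\|_\infty$ at every zero of $y_j$ in $J$. It is finite by \eqref{eq:cauchy}, and it is purely atomic. The mean value theorem gives $\Theta(u,v)\le2\,\omega((v,u))/(u-v)$. A finite singular measure has derivative zero almost everywhere. So $\mathcal V_m$ has full measure, and is dense.
\end{proof}

\subsection{Infinitely many solutions of equation \eqref{eq:main}}
We choose $b$ so that $g$, with its signs frozen at a point from Lemma \ref{lem:baire}, has a nondegenerate maximum of height zero there.

\begin{theorem}\label{thm:infinite}
There is an absolute constant $\delta>0$ with the following property. Let $a$ have nonnegative coefficients and satisfy \eqref{eq:near}. Then there are $b_0,t>0$ such that, with
\[
b=(b_0,\ ta_1,\ ta_2,\ ta_3,\dots)^T,
\]
the pair $(a,b)$ is admissible and \eqref{eq:main} has infinitely many solutions with distinct norms in $(2\beta,2\beta+3a_2)$.
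\end{theorem}

\begin{proof}
Take $b=2\beta a_2(c_0+c_1\phi)$, with $c_0,c_1$ to be chosen, and put
\[
\mu=2\beta+a_2(\phi(1)+u),\qquad u\in J .
\]
Then $2\beta<\mu<2\beta+3a_2$, and $\alpha-\mu-a=-a_2(u+\phi)$ is invertible in $\ell^1$. From \eqref{eq:g} we get $x_0=-2\beta c_0/u$ and $x_j=2\beta(c_1u-c_0)y_j(u)$ for $j\ge1$. If $c_1u>c_0>0$, it follows that $g(\mu)=2\beta G(u)$, where
\[
G(u)=\frac{c_0}u+(c_1u-c_0)S(u)-1-\frac{a_2}{2\beta}(\phi(1)+u).
\]
Let $G_v$ be the same expression with $S_v$ in place of $S$. We determine $(c_0,c_1)$ from the linear system
\begin{equation}\label{eq:tangent}
G_v(v)=0,\qquad G_v'(v)=0 .
\end{equation}

As $\delta\to0$, each $y_j$ converges in $C^2(J)$. The limit is $0$ for odd $j$, and $(-1)^{j/2}u^{-j/2-1}$ for even $j$. By \eqref{eq:cauchy}, $S_v$ converges in $C^2(J)$ to $1/(u(u-1))$, uniformly in $v\in J_0$ and in the symbols satisfying \eqref{eq:near}. So the limit of $G_v$ is
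\[
\frac{2c_0}u-\frac{c_0-c_1}{u-1}-1 .
\]
For this function and $v=3/2$, the system \eqref{eq:tangent} is nonsingular and has the solution $(c_0,c_1)=(9/8,7/8)$. The function then equals $-(2u-3)^2/(4u(u-1))$, and $c_1v-c_0=3/16$.

Consequently, if $\delta$ and $|v-3/2|$ are smaller than an absolute constant, then \eqref{eq:tangent} has a solution with
\[
c_1v>c_0>0,\qquad c_0+c_1\phi(1)<3,\qquad G_v''(v)<0 .
\]
In particular $\|b\|_1<6\delta\beta^2<\beta^2$, and the pair is admissible.

Choose such a $v$ that also satisfies \eqref{eq:osc}. As $u\downarrow v$,
\[
\frac{G(u)}{(u-v)^2}=\frac12G_v''(v)+(c_1u-c_0)\Theta(u,v)+o(1).
\]
Hence $G$ takes both signs in every interval $(v,v+\epsilon)$. Being continuous, it has infinitely many zeros there, and Lemma \ref{lem:reduce} completes the proof.
\end{proof}

If $a$ has degree two, then $b$ has three nonzero entries. Since $a_2/\beta$ may be arbitrarily small, both parts of Lemma \ref{lem:finite} are sharp.

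\subsection{Related issues for square roots and the relaxed iteration}
The phenomenon is not caused by truncating the symbol of a square root. Let $w(z)=\frac14(1-\epsilon^2z-\epsilon z^2)$ and $a=1-\sqrt w$. The coefficients of $a$ are nonnegative, and as $\epsilon\to0$,
\[
a_1=\frac{\epsilon^2}4,\qquad a_2\sim\frac\epsilon4,\qquad \sum_{j\ge3}2^ja_j=O(\epsilon^2),\qquad \beta=\sqrt{w(1)}\to\frac12 .
\]
So Theorem \ref{thm:infinite} applies for small $\epsilon$, and gives a vector $b$ with exponentially decaying entries. The matrix $W=T(w)-\one b^T$ satisfies $I-W\ge0$ and $\|I-W\|_\infty=1-\beta^2+\|b\|_1<1$. For this invertible $M$-matrix, \eqref{eq:main} is exactly the equation \cite[(2.1)]{WKM} for the rank-one part of $W^{1/2}$.

The relaxed fixed-point iteration \cite[(3.2)]{WKM}, applied to \eqref{eq:main}, is $\mu_{k+1}=\mu_k+\tau g(\mu_k)$. It can converge to the additional solutions if it is started beyond $2\beta$.

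\begin{corollary}
For the pairs constructed in Theorem \ref{thm:infinite} and every $\tau>0$, there are infinitely many disjoint intervals such that the relaxed iteration, started anywhere in one of them, converges to a zero of $g$ in that interval.
\end{corollary}

\begin{proof}
The function $G$ is Lipschitz. By \eqref{eq:cauchy}, $G'(u)=G_u'(u)$ for $u\in J_0$, and this tends to $G_v'(v)=0$ as $u\to v$. Hence $\mu+\tau g(\mu)$ is increasing near the point corresponding to $v$. That neighbourhood contains infinitely many disjoint intervals $[\mu',\mu'']$ with $g(\mu')>0>g(\mu'')$. Each is mapped into itself, and the iterates in it are monotone.
\end{proof}

\section{Finite sections}
We now fix $(a,b)$ and let $n$ grow. The following simple bound shows what can be hoped for.

\begin{lemma}\label{lem:upper}
For a fixed admissible pair, the solutions of the $n$th section have at most $n^2+O(1)$ sign patterns. If $b_0>0$, the number of solutions is $O(n^3)$.
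\end{lemma}

\begin{proof}
By Lemma \ref{lem:reduce}, the functions $x_0,\dots,x_{n-1}$ have together at most $n(n-1)/2$ isolated zeros. These and the point $\alpha-a_0$ cut the line into at most $n(n-1)/2+2$ intervals. So at most $n^2-n+2$ patterns occur for $\mu\ne\alpha-a_0$. On each interval, $g_n(\mu)=0$ is a polynomial equation of degree $n+1$.

For $\mu=\alpha-a_0$ the equation reads $(a-a_0)x\equiv-b\pmod{z^n}$. It has no solution if $b_0>0$, or if $a$ is constant and $n$ is large. Otherwise let $l\ge1$ be the least index with $a_l>0$. All but the last $l$ entries of $x$ are determined, which leaves at most $3^l$ patterns.
\end{proof}

To approach this bound we make $x_j(\mu)$ close to a multiple of $\rho^j\sin((j+\frac12)\theta)$, where $\theta$ moves with $\mu$ while $\rho$ stays very close to $1$. The sum of the absolute values consists of a smooth part and small oscillations near rational angles. We choose $b$ so that the smooth part equals $\mu$ to high order. The oscillations then decide the sign of $g_n$.

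\subsection{Construction of the symbol}
Fix an even integer $K\ge10$, and put $M=3K$ and $d=M+3$. For $\eta\in[0,1]$ let
\[
\Omega(t)=(1+t)^2(t^M+\eta t^K)=\sum_{j=1}^dp_jU_{j-1}(t),
\]
where the $U_j$ are the Chebyshev polynomials of the second kind. On $[-1,1]$ let $d\nu=\frac2\pi\Omega(t)\sqrt{1-t^2}\,dt$, and define
\[
p_0=\frac12\int\frac{d\nu}t,\qquad \lambda=\frac12\int\frac{d\nu}{t^2}>0,\qquad p(z)=\sum_{j=0}^dp_jz^j .
\]
The coefficients of $p$ are affine functions of $\eta$.

\begin{lemma}\label{lem:symbol}
The numbers $p_0,\dots,p_d$ are positive, and
\begin{equation}\label{eq:imag}
\operatorname{Im}p(e^{i\theta})=\sin\theta\;\Omega(\cos\theta).
\end{equation}
The only zeros of $p$ in $|z|\le1$ are $\pm i$, and $p'(i)=-\lambda$.
\end{lemma}

\begin{proof}
Since $2tU_m=U_{m+1}+U_{m-1}$, the power $t^m$ is a combination of $U_m,U_{m-2},\dots$ with positive coefficients. So $p_1,\dots,p_d>0$. Write $d\nu=(1+t)^2d\nu_0$, where $\nu_0$ is even. Then $p_0=\int d\nu_0>0$. Formula \eqref{eq:imag} follows from $\sin j\theta=\sin\theta\,U_{j-1}(\cos\theta)$.

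By the orthogonality and the generating function of the $U_j$, we have for $|z|<1$
\begin{equation}\label{eq:rob}
p(z)=p_0+\int\frac{z\,d\nu}{1-2tz+z^2}=(1+z^2)\int\frac{d\nu}{2t(1-2tz+z^2)} .
\end{equation}
For $z=ir$ we have $|1-2tz+z^2|\ge2r|t|$. By dominated convergence, the last integral tends to $i\lambda/2$ as $r\uparrow1$. Thus $p(i)=0$ and $p'(i)=-\lambda$.

The first integrand in \eqref{eq:rob} is $1/(z+z^{-1}-2t)$. For nonreal $z$ with $|z|<1$, its imaginary part is nonzero and has a sign independent of $t$. Hence $p(z)\ne0$. On the unit circle, \eqref{eq:imag} excludes all nonreal zeros except $\pm i$. Clearly $p>0$ on $[0,1]$. On $(-1,0)$, and by continuity at $-1$,
\[
p(z)\ge p_0-\frac12\int\frac{d\nu}{1+t}=\frac{p_0}2>0 .\qedhere
\]
\end{proof}

By the implicit function theorem, $p(z)+s$ has a zero $\rho^{-1}e^{i\theta}$ near $i$, where $\rho$ and $\theta$ are real analytic in $(s,\eta)$ near $(0,0)$. At $s=0$ we have $\rho=1$, $\theta=\pi/2$ and $\partial\theta/\partial s=-1/\lambda$. We write
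\begin{equation}\label{eq:factor}
p(z)+s=(1-2\rho z\cos\theta+\rho^2z^2)\,\tilde p(z,s),
\end{equation}
where $\tilde p$ has degree $d-2$ in $z$ and its coefficients are analytic in $(s,\eta)$.

\begin{lemma}\label{lem:root}
There is a function $E(s,\eta)$, analytic and positive near $(0,0)$, such that for each fixed small $\eta>0$, as $s\downarrow0$,
\[
1-\rho\asymp s^K,\qquad \frac{2\eta s^K}{\pi(1-\rho)}=E+O(s^{2K}),\qquad \Big\|\frac1{p+s}\Big\|_1=O(s^{-K}).
\]
\end{lemma}

\begin{proof}
The number $p(\rho^{-1}e^{i\theta})=-s$ is real. By \eqref{eq:imag},
\[
\sin\theta\;\Omega(\cos\theta)=(1-\rho)V,\qquad V=-\sum_jp_j\frac{\rho^{-j}-1}{1-\rho}\sin j\theta .
\]
The function $V$ is analytic, and at $s=0$ it equals $-\operatorname{Im}(ip'(i))=\lambda$. Also $(\cos\theta)/s$ is analytic, with value $1/\lambda$ at $s=0$. Hence
\[
1-\rho=s^K(\eta E_1+s^{2K}E_2),
\]
where $E_1,E_2$ are analytic and positive near $(0,0)$. This proves the first two claims, with $E=2/(\pi E_1)$.

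By Lemma \ref{lem:symbol}, $\tilde p(z,0)$ has no zero in $|z|\le1$, so $\|1/\tilde p\|_1=O(1)$. The reciprocal of the quadratic factor in \eqref{eq:factor} has the coefficients $\rho^j\sin((j+1)\theta)/\sin\theta$. Its norm is therefore $O(1/(1-\rho))$.
\end{proof}

\subsection{Construction of the right-hand side}
The model for the solutions is $Y_j=\rho^j\sin((j+\frac12)\theta)$, that is,
\begin{equation}\label{eq:Y}
Y(z)=\frac{(1+\rho z)\sin(\theta/2)}{1-2\rho z\cos\theta+\rho^2z^2}.
\end{equation}
Let $0<\rho<1$. We insert the Fourier series $|\sin y|=\frac2\pi-\frac4\pi\sum_{k\ge1}\frac{\cos2ky}{4k^2-1}$ in $\sum_j|Y_j|$ and sum the geometric series in $j$. This gives
\begin{equation}\label{eq:normY}
\|Y\|_1=\frac{2\,(1-\Delta(\rho,\theta))}{\pi(1-\rho)},
\end{equation}
where
\begin{equation}\label{eq:Delta}
\Delta(\rho,\theta)=\sum_{k\ge1}\frac2{4k^2-1}\cdot\frac{(1-\rho)^2\cos k\theta}{(1-\rho)^2+4\rho\sin^2k\theta},\qquad|\Delta|\le1 .
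\end{equation}

\begin{lemma}\label{lem:rhs}
Let $0<\beta<1$. For every sufficiently small $\eta>0$, put
\[
a(z)=1-\beta+\eta\,(p(z)-p(1)),\qquad \mu(s)=2\beta+\eta\,(p(1)+s).
\]
There are a polynomial $b(z)$ of degree $Md$ with positive coefficients, and a polynomial $\gamma(s)$ with $\gamma(0)>0$, such that $(a,b)$ is admissible and the following holds with $D=(M-1)d$. As $s\downarrow0$, uniformly for $D<n\le\infty$,
\begin{gather}
\sum_{j>D}\big|x_j(\mu(s))+\eta s^K\gamma(s)Y_j\big|=O(s^{2K}),\label{eq:entries}\\
g_n(\mu(s))=-E\,\gamma(s)\,\Delta(\rho,\theta)+O(s^{2K}+\rho^n).\label{eq:gn}
\end{gather}
\end{lemma}

\begin{proof}
Let $\gamma$ be a polynomial of degree less than $2K$, and let $\Lambda>0$. Both are chosen below. By \eqref{eq:factor} and \eqref{eq:Y}, $(p+s)Y$ is a polynomial in $z$ of degree $d-1$, with coefficients analytic in $(s,\eta)$. Expand
\[
s^K\gamma(s)(p+s)Y=\sum_{k=K}^{M-1}R_k(z)s^k+O(s^M),
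\]
and define
\[
P(z,s)=\sum_{k=K}^{M-1}R_k(z)s^k+\Lambda s^M,\qquad B(z)=P(z,-p(z)).
\]
The difference $B(z)-P(z,s)$ vanishes for $s=-p(z)$. So
\[
Q(z,s)=\frac{B(z)-P(z,s)}{p(z)+s}
\]
is a polynomial in $z$ and $s$. Its degree in $z$ is $D$, and
\begin{equation}\label{eq:Q0}
Q(z,0)=\frac{B}{p}=\Lambda p^{M-1}+\sum_{k=K}^{M-1}(-1)^kR_k\,p^{k-1}.
\end{equation}
At $s=0$ we have $Y_j=\pm1/\sqrt2$, with the minus sign exactly for $j\equiv2,3\pmod4$. Put
\[
H(s)=Q(1,s)+2s^K\gamma(s)\sum_{\substack{j\le D\\ j\equiv2,3\ (\mathrm{mod}\ 4)}}Y_j .
\]

We require that
\begin{equation}\label{eq:match}
E\gamma+\eta H=\mu(s)+O(s^{2K}).
\end{equation}
For fixed $\Lambda$, this is a system of $2K$ linear equations for the $2K$ coefficients of $\gamma$, and its entries are continuous in $\eta$. At $\eta=0$ it is triangular with diagonal $E(0,0)$. Its solution $\gamma^0$ does not depend on $\Lambda$, and $\gamma^0(0)>0$.

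All $D+1$ coefficients of $p^{M-1}$ are positive. Fix $\Lambda$ so large that all $D+1$ coefficients of \eqref{eq:Q0} are positive for $\eta=0$ and $\gamma=\gamma^0$. For small $\eta>0$, the system \eqref{eq:match} has a solution $\gamma$ close to $\gamma^0$. Then $\gamma(0)>0$, and $Q(z,0)$ and $B=p\,Q(z,0)$ have positive coefficients. Set $b=\eta^2B$. For small $\eta$ we have $a_0>0$ and $\|b\|_1<\beta^2$, so $(a,b)$ is admissible. From now on $\eta$ is fixed.

Since $\alpha-\mu(s)-a=-\eta(p+s)$, Lemma \ref{lem:root} gives
\[
-\frac1\eta\,x(\mu(s))=\frac B{p+s}=Q+\frac{P}{p+s}=Q+s^K\gamma Y+O(s^{M-K})
\]
in $\ell^1$. As $M-K=2K$, this proves \eqref{eq:entries}.

For small $s>0$, the entries of $Q+s^K\gamma Y$ with index $j\le D$ are positive, and the corresponding $Y_j$ have the same signs as at $s=0$. Therefore
\[
\|Q+s^K\gamma Y\|_1=H+s^K\gamma\|Y\|_1 .
\]
By \eqref{eq:normY}, Lemma \ref{lem:root} and \eqref{eq:match},
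\[
\|x(\mu(s))\|_1=\eta H+E\gamma(1-\Delta)+O(s^{2K})=\mu(s)-E\gamma\Delta+O(s^{2K}).
\]
This is \eqref{eq:gn} for $n=\infty$. For finite $n>D$, the omitted entries contribute $O(s^{2K}+s^K\rho^n/(1-\rho))=O(s^{2K}+\rho^n)$ by \eqref{eq:entries}.
\end{proof}

\subsection{Rational angles}
At $\theta=\pi m/q$, the terms of \eqref{eq:Delta} with $q\mid k$ have a sum whose sign is given by the parity of $m$. The next lemma bounds the other terms.

\begin{lemma}\label{lem:res}
Let $m/q$ be a reduced fraction with $q\ge2$, and let $\Gamma\ge1$. Suppose that
\begin{equation}\label{eq:dioph}
\langle km/q\rangle\ge\frac1{\Gamma k}\qquad\text{for all }k\ge1\text{ with }q\nmid k .
\end{equation}
Then, for $\frac12\le\rho<1$ and an absolute constant $C$,
\[
(-1)^m\Delta(\rho,\pi m/q)\ge\frac1{3q^2}-C(1-\rho)^2\,\Gamma^2\log q .
\]
\end{lemma}

\begin{proof}
After multiplication by $(-1)^m$, the terms with $k=lq$ contribute
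\[
\sum_{l\ge1}\frac{2(-1)^{(l+1)m}}{4l^2q^2-1}\ge\frac2{4q^2-1}-\frac2{16q^2-1}\ge\frac1{3q^2}.
\]
Since $|\sin\pi\xi|\ge2\langle\xi\rangle$, every other term has absolute value at most $(1-\rho)^2k^{-2}\langle km/q\rangle^{-2}$.

Consider the indices with $N\le k<2N$ and $k<q$. By \eqref{eq:dioph}, the points $km/q$ and the point $0$ are at least $1/(2\Gamma N)$ apart modulo $1$. The sum of $k^{-2}\langle km/q\rangle^{-2}$ over these indices is therefore $O(\Gamma^2)$. The indices $k<q$ are covered by $O(\log q)$ such blocks. For $lq<k<(l+1)q$ with $l\ge1$, the number $km$ runs through the nonzero residues modulo $q$, and the corresponding sum is $O(l^{-2})$. Adding these bounds proves the lemma.
\end{proof}

Fractions of both parities that satisfy \eqref{eq:dioph} are found near every badly approximable point.

\begin{lemma}\label{lem:frac}
Let $L\ge2$ and $X\ge2L$. Let $\xi\in(0,1)$ be irrational, with
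\begin{equation}\label{eq:good}
\langle k\xi\rangle\ge\frac1{Lk}\qquad\text{for }1\le k\le X .
\end{equation}
Then there are two reduced fractions $m/q$, one with $m$ even and one with $m$ odd, such that
\[
|\xi-m/q|\le L/X^2,\qquad X/L<q\le2LX,
\]
and such that \eqref{eq:dioph} holds with $\Gamma=4L^2$.
\end{lemma}

\begin{proof}
Let $m_1/q_1$ and $m_2/q_2$ be the consecutive convergents of $\xi$ with $q_1\le X<q_2$. From $1/(Lq_1)\le\langle q_1\xi\rangle<1/q_2$ we get $q_1>X/L$ and $q_2<LX$. The interval between the two convergents has length $1/(q_1q_2)<L/X^2$. It contains $\xi$ and the reduced fraction $(m_1+m_2)/(q_1+q_2)$. Since $m_1$ and $m_2$ are coprime, both parities occur among $m_1$, $m_2$ and $m_1+m_2$.

Let $m/q$ be any of these three fractions. If $k\le X/(2L)$, then
\[
\langle km/q\rangle\ge\frac1{Lk}-\frac{kL}{X^2}\ge\frac3{4Lk}.
\]
If $k>X/(2L)$ and $q\nmid k$, then $\langle km/q\rangle\ge1/q\ge1/(2LX)>1/(4L^2k)$.
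\end{proof}

\subsection{The lower bound}
We can now count the solutions.

\begin{theorem}\label{thm:sections}
Let $0<\beta<1$ and $\epsilon>0$, and let $K\ge10$ be even. There are a constant $c>0$ and an admissible pair of polynomials $(a,b)$, with $\|a\|\w=1-\beta$, $\deg a=3K+3$ and $\deg b=3K(3K+3)$, such that the following holds.
\begin{itemize}
\item[{\rm i)}] For all sufficiently large $n$, the $n$th section has at least
\[
c\,n^{2-19/(K+1)}
\]
solutions with distinct sign patterns and with norms in $(2\beta,(2+\epsilon)\beta)$.
\item[{\rm ii)}] There is $\mu_\infty\in(2\beta,(2+\epsilon)\beta)$ such that, for all sufficiently small $h>0$, equation \eqref{eq:main} has at least $c\,h^{17-2K}$ solutions with norms in $[\mu_\infty+h,\mu_\infty+2h]$.
\end{itemize}
\end{theorem}

\begin{proof}
Take the pair from Lemma \ref{lem:rhs}, with $\eta$ so small that $\mu_\infty=\mu(0)<(2+\epsilon)\beta$. Let $\sigma>0$ be small, let $\sigma^{-K-1}\le n\le\infty$, and put
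\[
L=\sigma^{-2},\qquad X=\sigma^{7-K},\qquad \ell=L/X^2=\sigma^{2K-16}.
\]
All constants below are independent of $\sigma$ and $n$. As $s$ runs through $[\sigma,2\sigma]$, the number $\theta/\pi$ runs monotonically through an interval $I$ of length $\asymp\sigma$. On this range $A-\mu(s)I$ is invertible, $g_n(\mu(s))$ is continuous, $1-\rho\asymp\sigma^K$, and $\rho^n=O(\sigma^{2K})$.

The points of $[0,1]$ that violate \eqref{eq:good} have measure at most
\[
\sum_{k\le X}\frac2{Lk}=O(\sigma^2\log(1/\sigma)).
\]
So the irrational points in the middle half of $I$ that satisfy \eqref{eq:good} have measure $\asymp\sigma$. A maximal $4\ell$-separated subset $\xi_1<\dots<\xi_N$ of them has $N\asymp\sigma/\ell=\sigma^{17-2K}$ elements. The intervals $I_k=[\xi_k-\ell,\xi_k+\ell]$ lie in $I$ and are at least $2\ell$ apart.

Each $I_k$ contains the two fractions of Lemma \ref{lem:frac}. At either of them, Lemma \ref{lem:res} gives
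\[
(-1)^m\Delta\ge\tfrac1{12}\sigma^{2K-10}-O\big(\sigma^{2K-8}\log(1/\sigma)\big).
\]
By \eqref{eq:gn}, $g_n$ has the sign $(-1)^{m+1}$ there. Since both parities occur, each $I_k$ contains a value $\theta/\pi$ at which $g_n$ vanishes. Taking $n=\infty$ and $\sigma=h/\eta$ proves ii).

It remains to compare sign patterns. Keep one zero from each $I_k$ with $k$ odd, and let $\theta<\theta'$ be the angles of two of them. For $D<j\le\sigma^{-K}$ we have $j<n$ and $\rho^j\asymp1$. Hence \eqref{eq:entries} shows, for such $j$ and small $\sigma$, that
\begin{equation}\label{eq:sign}
\sgn x_j=-\sgn\sin\big((j+\tfrac12)\theta\big)\quad\text{whenever}\quad\big|\sin\big((j+\tfrac12)\theta\big)\big|\ge\sigma^{K-1}.
\end{equation}
The same holds for $\theta'$. An interval $I_k$ with $k$ even lies between the two zeros. It contains a fraction $m/q$ from Lemma \ref{lem:frac} with $m$ even, and hence $q$ odd. This fraction is at least $2\ell$ away from both $\theta/\pi$ and $\theta'/\pi$, and $\sigma^{9-K}<q\le2\sigma^{5-K}$.

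Suppose first that $q(\theta'-\theta)\le\pi$, and take $j=(q-1)/2$. The numbers $(j+\frac12)\theta$ and $(j+\frac12)\theta'$ lie on opposite sides of $\pi m/2\in\pi\mathbb Z$, at distances between $\pi q\ell$ and $\pi/2$. Their sines have opposite signs, and absolute values at least $2q\ell\ge2\sigma^{K-7}$.

Suppose next that $q(\theta'-\theta)>\pi$, and let $j_0=\lfloor\pi/(\theta'-\theta)\rfloor$. Then $j_0\le q$, and $j_0>D$ because $\theta'-\theta=O(\sigma)$. Since $\theta=\pi/2+O(\sigma)$, one of the indices $j\in\{j_0,j_0+1\}$ satisfies $|\sin((j+\frac12)\theta)|\ge\frac12$. For this index $(j+\frac12)(\theta'-\theta)=\pi+O(\sigma)$. So the two sines have opposite signs, and absolute values at least $\frac14$.

In both cases \eqref{eq:sign} shows that the two solutions have opposite signs in the $j$th entry. We thus have at least $N/2$ solutions with distinct sign patterns. The choice $\sigma=n^{-1/(K+1)}$ gives $N\asymp n^{(2K-17)/(K+1)}$, which proves i).
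\end{proof}

Letting $K$ grow and using Lemma \ref{lem:upper}, we obtain the exact exponent.

\begin{corollary}
Let $\Sigma_n(a,b)$ be the number of sign patterns of solutions of the $n$th section. With the suprema taken over admissible pairs of polynomials,
\[
\sup_{(a,b)}\ \liminf_{n\to\infty}\frac{\log\Sigma_n(a,b)}{\log n}
=\sup_{(a,b)}\ \limsup_{n\to\infty}\frac{\log\Sigma_n(a,b)}{\log n}=2 .
\]
\end{corollary}

\section{Conclusions}
For triangular Toeplitz coefficients satisfying the hypotheses of \cite{WKM}, the semi-infinite equation has two solutions in the ball $\|x\|_1<2\beta$. In the ball of radius $(2+\epsilon)\beta$ it can have infinitely many. For finitely supported $b$, three diagonals suffice for this and two do not. The sections of a single banded equation can have $n^{2-\epsilon}$ solutions in that ball. So the uniqueness theorem of \cite{WKM} cannot be extended beyond $2\beta$ even as a bound that depends only on the bandwidth and the support of $b$.

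Two limitations should be noted. The vectors $b$ in our examples are specially chosen, and we do not claim that this behaviour is generic. Also, the quadratic upper bound concerns sign patterns. For the total number of solutions of a section we have proved only a cubic bound, when $b_0>0$.

\end{document}
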